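# SHARP TAIL ASYMPTOTICS FOR ASYNCHRONOUS Q-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shi, Dong, and Peng (2025) state a central limit theorem for asynchronous Q-learning and use it as a proxy for the probability of correct selection (PCS). Their theorem describes errors of order $\sqrt{\alpha_T}$, where $\alpha_T$ is the step size, whereas a wrong selection requires an error of constant order. For light-tailed rewards, we strengthen the theorem to a single tail formula covering both scales. The probability of an error exceeding $g$ in a given direction is determined with relative error $O(g+\sqrt{\alpha_T})$, uniformly from $g=0$ up to a fixed constant. Linearly decaying step sizes with small gain are covered on a necessarily shorter range. The formula comes from a Hamilton–Jacobi equation whose quadratic part is the usual Lyapunov equation, and it also holds under ε-greedy exploration. For sublinearly decaying step sizes and a small minimal action gap, we deduce the exact order of $1-\mathrm{PCS}$, including its polynomial prefactor.

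## 1 INTRODUCTION

In reinforcement learning, data are usually collected in order to choose actions. An exploration policy for Q-learning can therefore be judged, as in Ranking and Selection (Glynn and Juneja 2004), by the probability that the final table $Q_T$ selects the optimal actions. Once the budget is large, a wrong selection is a rare event, so evaluating a policy requires the tails of $Q_T-Q^*$.

Shi, Dong, and Peng (2025), building on Borkar et al. (2024), give the central limit theorem (CLT) $(Q_T-Q^*)/\sqrt{\alpha_T}\Rightarrow N(0,\Sigma_Q)$. They then approximate the decay rate of $1-\mathrm{PCS}$ by a Gaussian signal-to-noise ratio. This step is heuristic, because it evaluates the normal approximation about $\alpha_T^{-1/2}$ standard deviations from its center.

Later work quantifies the CLT. Rubtsov et al. (2026) and Liu (2026) obtain Gaussian approximation rates for averaged Q-learning. For Markovian stochastic approximation, Zhang and Xie (2026) obtain sharp Wasserstein rates that include the last iterate of Q-learning, and Cai et al. (2026) prove Berry–Esseen bounds. Wang (2026) gives a distributional expansion for synchronous Q-learning. Such approximations do not resolve exponentially small probabilities. Relative errors against the normal tail have been studied for stochastic gradient descent (arXiv:2612.07081), but for Q-learning we show that the normal tail can already be inaccurate at errors of order $\alpha_T^{1/3}$. Large deviation results, for paths of stochastic approximation (Kushner 1984; Hult et al. 2025) and for policy selection (Hu et al. 2026), reach errors of constant order. They identify only the leading term of the logarithm of a probability.

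We determine the probability itself across this range. Let $\bar\Phi$ be the standard normal tail. In the main case, Theorem 1 states that

$$\mathbb P\big(u^\top(Q_T-Q^*)\ge g\big)=\bar\Phi\Big(\sqrt{2\mathcal I_T(u,g)}\Big)\big(1+O(g+\sqrt{\alpha_T})\big),\qquad 0\le g\le c,$$

where $\mathcal I_T$ is computed from a deterministic equation. The ratio of the two sides tends to one for every sequence $g\to0$. For small fixed $g$, the formula gives the probability up to a factor $1+O(g)$. To our knowledge, neither conclusion was available for Q-learning. Theorem 2 extends the formula to the boundary where the greedy action changes, and so evaluates $1-\mathrm{PCS}$. These results require exponential moments of the rewards, a restriction absent from the CLT as stated by Shi, Dong, and Peng (2025). Section 4 shows that it cannot be dropped.

The form of the answer is modeled on Cramér's theorem for independent sums and on saddlepoint approximations (Daniels 1954). We use several classical tools: perturbed transition matrices (Nagaev 1957), Cauchy majorants, a WKB-type exponential ansatz, and the method of cumulants (Döring et al. 2022). Comparing a generating function with an explicit exponential on a complex domain is the viewpoint of Féray et al. (2016). The new step is Proposition 1, which establishes such a comparison for the nonsmooth, Markov-driven Q-learning recursion on a domain of radius up to order $1/\alpha_T$.

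Section 2 states and proves the tail theorem. Section 3 treats exploration policies and PCS. Section 4 gives three examples, and Section 5 concludes.

## 2 ASYNCHRONOUS Q-LEARNING

Consider a finite Markov decision process with $S$ states, $D$ state-action pairs, transition probabilities $P_{s,a}$, random rewards $r(s,a)$, and discount factor $\gamma\in(0,1)$. Its optimal value functions are $Q^*$ and $V^*$. Let $\mathcal F_{t-1}$ be the history up to and including $s_t$. The agent draws $a_t\sim\pi_t(\cdot|s_t)$, where $\pi_t$ is $\mathcal F_{t-1}$-measurable. It then observes a fresh reward $r_t$ and, independently, $s_{t+1}\sim P_{s_t,a_t}$. With $\mathbf e_{s,a}$ denoting a coordinate vector and $Q_0$ deterministic, the update is

$$Q_t=Q_{t-1}+\alpha_t\mathbf e_{s_t,a_t}\Big(r_t+\gamma\max_aQ_{t-1}(s_{t+1},a)-Q_{t-1}(s_t,a_t)\Big). \tag{1}$$

Here $\alpha_t=k^\rho/(t+k)^\rho$ with $k>0$ and $0<\rho\le1$. We also use this formula for real $t\ge0$. Put $\kappa=0$ if $\rho<1$ and $\kappa=1/k$ if $\rho=1$. The maximum norm is $\|\cdot\|$. Positive constants $c,C$ depend on the problem and may change from line to line.

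The first two assumptions are those of Shi, Dong, and Peng (2025).

**Assumption 1** Under a given stationary policy $\pi$, the state-action chain is irreducible and aperiodic.

**Assumption 2** Every state $s$ has a unique optimal action $a^*(s)$.

**Assumption 3** For some $c>0$, $\mathbb Ee^{c|r(s,a)|}<\infty$ for all $(s,a)$. If $\rho=1$, the rewards are bounded.

**Assumption 4** We have $\pi_t(a|s)\ge\pi_{\min}>0$ and $\mathbb P(\pi_t\ne\pi)\le Ce^{-c/\alpha_t}$.

Assumption 4 is automatic when $\pi_t\equiv\pi$. Section 3.1 gives adaptive examples.

Let $\lambda(s,a)$ and $\nu(s)$ be the stationary laws of the pair and of the state under $\pi$. For a transition $\omega=(s,a,s')$, define

$$q_\omega=\pi(a|s)P_{s,a}(s'),\qquad \mu_\omega=\nu(s)q_\omega,\qquad A_\omega=\mathbf e_{s,a}(\gamma\mathbf e_{s',a^*(s')}-\mathbf e_{s,a})^\top .$$

Write $\omega_t=(s_t,a_t,s_{t+1})$ and $\Delta_t=Q_t-Q^*$. The temporal difference error $\xi_t=r_t+\gamma V^*(s_{t+1})-Q^*(s_t,a_t)$ is centered given $\mathcal F_{t-1}$ and $a_t$. Set

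$$\zeta_t=\xi_t\mathbf e_{s_t,a_t},\qquad u_{s,a}=\mathbf e_{s,a}-\mathbf e_{s,a^*(s)},\qquad g_{s,a}=V^*(s)-Q^*(s,a).$$

Then (1) reads

$$\Delta_t=(I+\alpha_tA_{\omega_t})\Delta_{t-1}+\alpha_t\zeta_t+\alpha_t\gamma\,\mathbf e_{s_t,a_t}\max_a\big(u_{s_{t+1},a}^\top\Delta_{t-1}-g_{s_{t+1},a}\big). \tag{2}$$

By Assumption 2, we can fix $\varepsilon_0>0$ such that the last term vanishes when $\|\Delta_{t-1}\|\le\varepsilon_0$.

Let $A=\sum_\omega\mu_\omega A_\omega$ and $\theta_*=-\max\operatorname{Re}\operatorname{spec}(A)$. Let $\Sigma_\zeta$ be diagonal with entries $\lambda(s,a)\mathbb E[\xi_t^2\mid s_t=s,a_t=a]$. When $\kappa<2\theta_*$, the covariance $\Sigma_Q$ is the solution of

$$A\Sigma_Q+\Sigma_QA^\top+\kappa\Sigma_Q+\Sigma_\zeta=0. \tag{3}$$

Throughout, we fix

$$\beta\in(1/2,1]\quad\text{with}\quad\beta\kappa<\theta_* .$$

Such a $\beta$ exists exactly under the familiar spectral condition $\kappa<2\theta_*$ (Devraj and Meyn 2017). Gershgorin's theorem gives $\theta_*\ge(1-\gamma)\min\lambda(s,a)$, so both step size regimes of Shi, Dong, and Peng (2025) are included. The main case $\beta=1$ is available whenever $\rho<1$, or $\rho=1$ and $k\theta_*>1$.

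### 2.1 Tail asymptotics based on a Hamilton–Jacobi equation

For $(p,x)$ near the origin of $\mathbb C^D\times\mathbb C^D$, define $M_\omega(p)=\mathbb E[e^{p^\top\zeta_t}\mid\omega_t=\omega]$ and the $S\times S$ matrix

$$\mathbf K(p,x)(s,s')=\sum_aq_\omega M_\omega(p)e^{p^\top A_\omega x}.$$

At $p=0$ this is the state transition matrix, which is irreducible and aperiodic. Its simple eigenvalue $1$ continues analytically to an eigenvalue $e^{H(p,x)}$, with a left eigenvector $v(p,x)$ normalized by $v\mathbf 1=1$. We have $H(0,x)=0$ and $v(0,x)=\nu$. Expanding $e^H=v\mathbf K\mathbf 1$ and using that $\xi_t$ is conditionally centered gives

$$H(p,x)=p^\top Ax+G(p,x), \tag{4}$$

where every monomial of $G$ has degree at least two in $p$, and the quadratic part of $G$ is $\frac12p^\top\Sigma_\zeta p$. We replace (3) by the equation

$$\partial_t\mathcal L_t(z)=H\big(\alpha_tz,\nabla\mathcal L_t(z)\big),\qquad\mathcal L_0=0. \tag{5}$$

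To study it, fix $\theta\in(\beta\kappa,\theta_*)$. Since $A$ has nonnegative off-diagonal entries, the vector $\chi=\int_0^\infty e^{(A+\theta I)\tau}\mathbf 1\,d\tau$ is positive, and $A\chi\le-\theta\chi$. For $0\le\tau\le1$, the matrix $I+\tau A$ is nonnegative. The norm $|z|=\sum_i\chi_i|z_i|$ on $\mathbb C^D$ therefore satisfies

$$|(I+\tau A^\top)z|\le(1-\theta\tau)|z|.$$

For a homogeneous polynomial $f$ of degree $n$, let $[f]=\sup_{|z|\le1}|f(z)|$. This norm is submultiplicative. For $n\ge1$ we have $|f|\le e[f]$ on the ball of radius $1+1/n$. Cauchy's estimates thus give, for a fixed matrix $B$ and $0\le n\tau\le c$,

$$\begin{gathered}[\partial_if]\le Cn[f],\qquad [f(z+\tau Bz)-f(z)]\le Cn\tau[f],\\ [f(z+\tau Bz)-f(z)-\tau\nabla f(z)^\top Bz]\le Cn^2\tau^2[f].\end{gathered} \tag{6}$$

Also, if an analytic function is bounded by $b$ on $|z|\le R$, its degree-$n$ part has norm at most $bR^{-n}$. A subscript $n$ denotes the degree-$n$ part of a series.

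**Lemma 1** Equation (5) has a unique formal power series solution $\mathcal L_t=\sum_{n\ge2}\mathcal L_{t,n}$. For some $\delta>0$, it converges on $|z|\le\delta\alpha_t^{-\beta}$, where

$$\mathcal L_t(z)=\tfrac12\alpha_tz^\top\Sigma_tz+O(\alpha_t^{1+\beta}|z|^3),\qquad\Sigma_t\to\Sigma_Q. \tag{7}$$

If $\beta=1$, then $L_t(p)=\alpha_t\mathcal L_t(p/\alpha_t)$ converges uniformly near zero to the unique analytic solution $L(p)=O(|p|^2)$ of

$$H(p,\nabla L(p))+\kappa\big(p^\top\nabla L(p)-L(p)\big)=0. \tag{8}$$

*Proof.* Put $B_{j,t}=\exp(A^\top\int_j^t\alpha)$, so that $|B_{j,t}|\le\exp(-\theta\int_j^t\alpha)$. By (4), equation (5) is equivalent to

$$\mathcal L_t(z)=\int_0^tG\big(\alpha_jB_{j,t}z,\ (\nabla\mathcal L_j)(B_{j,t}z)\big)\,dj .$$

The degree-$n$ part on the right involves only lower-degree parts of $\mathcal L$. This proves formal existence and uniqueness.

The function $\kappa_t=(1/\alpha_t)'$ is nonincreasing with limit $\kappa$. Choose $t_0$ with $\beta\kappa_{t_0}<\theta$, and put

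$$\bar\alpha_t=\alpha_{t\vee t_0},\qquad\ell_n=\sup_t\frac{[\mathcal L_{t,n}]}{\bar\alpha_t^{1+\beta(n-2)}},\qquad\ell(y)=\sum_{n\ge2}n\ell_ny^{n-1}.$$

In a monomial of $G(\alpha_tz,\nabla\mathcal L_t(z))$, two factors from the first argument contribute at most $C\alpha_t\bar\alpha_t$. Each further such factor contributes at most $C\bar\alpha_t^\beta$. By (6), the degree-$(m-1)$ part of a factor $\partial_i\mathcal L_t$ contributes at most $Cm\ell_m\bar\alpha_t^{\beta(m-1)}$. Since $G$ is analytic, the degree-$n$ part of $G(\alpha_tz,\nabla\mathcal L_t(z))$ has norm at most $d_n\alpha_t\bar\alpha_t^{1+\beta(n-2)}$, where

$$\sum_nd_ny^n=\frac{Cy^2}{1-Cy-C\ell(y)}.$$

Because $1+\beta(n-2)\le\beta n$ and $-(\log\bar\alpha_t)'\le\kappa_{t_0}\alpha_t$,

$$|B_{j,t}|^n\,\bar\alpha_j^{1+\beta(n-2)}\le\bar\alpha_t^{1+\beta(n-2)}\exp\Big(-cn\int_j^t\alpha\Big).$$

Integration gives $n\ell_n\le Cd_n$. As $d_n$ involves only $\ell_2,\dots,\ell_{n-1}$, the partial sums $\ell^{(n)}$ of $\ell(\delta)$ satisfy

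$$\ell^{(n)}\le\frac{C\delta}{1-C\delta-C\ell^{(n-1)}}.$$

For small $\delta$, induction bounds them all by $2C\delta$. This proves convergence and the remainder bound in (7).

In the clock $\tau=\int_0^t\alpha$, equation (5) becomes

$$\partial_\tau L_t=H(p,\nabla L_t)+\kappa_t(p^\top\nabla L_t-L_t).$$

Its degree-$n$ part is a finite-dimensional linear differential equation, forced by lower degrees. Its operator converges to $f\mapsto p^\top A\nabla f+(n-1)\kappa f$, whose eigenvalues have real part at most $-n\theta_*+(n-1)\kappa$. This is negative for $n=2$, where the limiting equation is (3). If $\beta=1$, it is negative for every $n$. Induction then gives convergence of all coefficients to the unique formal solution of (8). The majorant makes the convergence uniform near zero. □

Let $u\in\mathbb R^D$ satisfy $u^\top\Sigma_Qu>0$, and write $\sigma_T^2=u^\top\Sigma_Tu$. Define

$$\mathcal I_T(u,g)=\max\big\{wg-\mathcal L_T(wu):\ w\in\mathbb R,\ |wu|\le\delta\alpha_T^{-\beta}\big\}. \tag{9}$$

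For small $\delta$ and large $T$, the objective is strictly concave by (7) and Cauchy's estimates. For $0\le g\le c\alpha_T^{1-\beta}$, its maximizer is interior.

**Theorem 1 (Sharp tail asymptotics)** Under Assumptions 1–4, $\Delta_T/\sqrt{\alpha_T}\Rightarrow N(0,\Sigma_Q)$. Moreover, for each $u$ with $u^\top\Sigma_Qu>0$ there are $c,C>0$ such that, for all large $T$ and all $0\le g\le c\alpha_T^{1-\beta}$,

$$\left|\frac{\mathbb P\big(u^\top(Q_T-Q^*)\ge g\big)}{\bar\Phi\big(\sqrt{2\mathcal I_T(u,g)}\big)}-1\right|\le C\alpha_T^{\beta-1}\big(g+\sqrt{\alpha_T}\big). \tag{10}$$

The same bound holds with $>$ in place of $\ge$.

When $\beta=1$, the range is $0\le g\le c$, and expanding (9) gives

$$\alpha_T\mathcal I_T(u,g)=\frac{g^2}{2\sigma_T^2}-\frac{L_{T,3}(u)}{\sigma_T^6}g^3+O(g^4). \tag{11}$$

Hence the normal tail with variance $\alpha_T\sigma_T^2$ has vanishing relative error for $g=o(\alpha_T^{1/3})$. It fails at $g=\alpha_T^{1/3}$ whenever the cubic part $L_{\infty,3}$ of $L$ is nonzero at $u$. Formula (10) remains accurate beyond that point. By Lemma 1, $\alpha_T\mathcal I_T(u,g)$ converges to $J(u,g)$, the local Legendre transform of $w\mapsto L(wu)$.

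### 2.2 Proof of the tail theorem

We first show that the iterates rarely leave the region where (2) is linear. The separation of noise from contraction goes back to Tsitsiklis (1994).

**Lemma 2** Suppose Assumptions 1 and 3 hold and $\pi_t\ge\pi_{\min}>0$. For every $\varepsilon>0$, we have $\mathbb P(\|\Delta_T\|>\varepsilon)\le Ce^{-c/\alpha_T}$.

*Proof.* Write $i_t=(s_t,a_t)$. Then

$$\Delta_t(i_t)=(1-\alpha_t)\Delta_{t-1}(i_t)+\alpha_t(\xi_t+\gamma d_t),\qquad |d_t|\le\|\Delta_{t-1}\|.$$

In particular, $\|\Delta_t\|\le\|\Delta_0\|\vee\max_{j\le t}|\xi_j|/(1-\gamma)$.

Given an interval $(m,m']\subset(0,T]$, set $N_m=0$ and

$$N_t(i)=N_{t-1}(i)+\alpha_t\mathbf 1\{i_t=i\}(\xi_t-N_{t-1}(i)).$$

Let $b=(1-\gamma)\varepsilon/8$, and call the interval *quiet* if $\|N_t\|\le2b$ throughout it. If $N_t(i)>2b$ and $j$ is the last earlier time with $N_j(i)\le b$, then

$$\sum_{j<l\le t}\alpha_l\mathbf 1\{i_l=i\}(\xi_l-b)>b .$$

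There is $w_0>0$ such that $\mathbb E[e^{w(\pm\xi_l-b)}\mid\mathcal F_{l-1},a_l]\le1$ for $0\le w\le w_0$. A Chernoff bound with parameter $w_0/\alpha_m$, and a union bound over $i,j,t$ and both signs, give

$$\mathbb P\big((m,m']\text{ is not quiet}\mid\mathcal F_m\big)\le2DT^2e^{-w_0b/\alpha_m}. \tag{12}$$

Call an interval a *sweep* if the step sizes spent on each pair during it sum to at least one. On a quiet interval, $Z=\Delta-N$ obeys

$$|Z_t(i_t)|\le(1-\alpha_t)|Z_{t-1}(i_t)|+\alpha_t\gamma(\|Z_{t-1}\|+2b).$$

Thus $(\|Z_t\|-2b/(1-\gamma))_+$ is nonincreasing, and each sweep multiplies it by at most $\bar\gamma=\gamma+(1-\gamma)/e<1$. If $(m,t]$ is quiet and contains $j$ disjoint sweeps, then

$$\|\Delta_t\|\le\bar\gamma^j\|\Delta_m\|+\varepsilon/2. \tag{13}$$

From any history, each pair is visited within $S$ steps with probability bounded below. Hence, in any $n$ consecutive steps, every pair is visited at least $cn$ times, except with probability $Ce^{-cn}$.

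Suppose $\rho=1$. Then $\Delta_m$ is uniformly bounded. For each fixed $l$ and large $T$, the interval $(2^{-l}T,2^{-l+1}T]$ gives every pair a total step size bounded below independently of $l$, except with probability exponentially small in $T$. A fixed number $l_0$ of these intervals supplies enough sweeps. Apply (12) and (13) with $m=\lfloor2^{-l_0}T\rfloor$.

Suppose $\rho<1$. Let $\Omega_T$ be the event that $\max_{t\le T}|\xi_t|\le T$ and that every interval of $\lceil T^{(1+3\rho)/4}\rceil$ steps in $(0,T]$ is a sweep. Since $(1+3\rho)/4>\rho$, we have $\alpha_T\log\mathbb P(\Omega_T^c)\to-\infty$. On $\Omega_T$ we have $\|\Delta_t\|\le CT$, and every interval of length

$$n_T=\lceil T^{(1+\rho)/2}\rceil$$

contains at least $cT^{(1-\rho)/4}$ disjoint sweeps. Apply (12) and (13) with $m=T-n_T$. □

**Proposition 1** Under Assumptions 1–4, for all large $t$ and all complex $z$ with $|z|\le c\alpha_t^{-\beta}$,

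$$\mathbb E\big[e^{z^\top\Delta_t}\,\big|\,\|\Delta_t\|\le\varepsilon_0\big]=e^{\mathcal L_t(z)}\big(1+O(\alpha_t^\beta|z|)\big). \tag{14}$$

*Proof.* We derive a recursion for the ratio of the two sides and bound its Taylor coefficients. Low degrees are controlled by contraction, and high degrees by Cauchy's estimates.

*Step 1: A recursion for the ratio.* Define

$$\varphi_t(z,s)=\mathbb E\big[e^{z^\top\Delta_t};\ \|\Delta_t\|\le\varepsilon_0,\ s_{t+1}=s\big].$$

We work with $t$ large and $|z|\le\delta\alpha_t^{-\beta}$, decreasing $\delta$ as needed. Put $p=\alpha_tz$, $x=\nabla\mathcal L_t(z)$, and $z_\omega=(I+\alpha_tA_\omega^\top)z$. Both $p$ and $x$ are $O(\delta)$. Conditioning on $\mathcal F_{t-1}$ in (2) yields

$$\varphi_t(z,s')=\sum_{s,a}q_\omega M_\omega(p)\varphi_{t-1}(z_\omega,s)+O\big(e^{(C\delta-c)/\alpha_t}\big).$$

Indeed, discrepancies arise only on the events $\|\Delta_{t-1}\|>\varepsilon_0$, $\|\Delta_t\|>\varepsilon_0$, and $\pi_t\ne\pi$. In each discrepancy, at least one of $\Delta_{t-1},\Delta_t$ has norm at most $\varepsilon_0$. The integrand is therefore at most $C\exp(C|z|+C\delta|\xi_t|)$. Cauchy–Schwarz, Lemma 2, and Assumption 4 give the stated error.

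On a slightly larger ball, Lemma 1 and (5) give $\mathcal L_t=O(\alpha_t|z|^2)$ and $\partial_t\mathcal L_t=O(\alpha_t^2|z|^2)$. Also $\alpha_t'=O(\alpha_t^2)$. By Cauchy's estimates, all first derivatives of $(t,z)\mapsto(p,x)$ are $O(\alpha_t)$. The segment from $(t,z)$ to $(t-1,z_\omega)$ has bounded length. Integrating $d\mathcal L=H\,dt+x^\top dz$ along it gives

$$\mathcal L_{t-1}(z_\omega)-\mathcal L_t(z)=p^\top A_\omega x-H(p,x)+O(\alpha_t).$$

Likewise, $v_t(z,s):=v(p,x)(s)$ is bounded away from zero and changes by $O(\alpha_t)$ along the segment. Set

$$U_t(z,s)=\frac{\varphi_t(z,s)e^{-\mathcal L_t(z)}}{v_t(z,s)},\qquad W_\omega(z)=\frac{v_t(z,s)\,q_\omega M_\omega(p)\,e^{p^\top A_\omega x-H(p,x)}}{v_t(z,s')}.$$

For small $\delta$, we obtain

$$U_t(z,s')=\sum_{s,a}W_\omega(z)\big(1+\eta_\omega(z)\big)U_{t-1}(z_\omega,s)+O(\alpha_t),$$

where all terms are analytic, $\eta_\omega=O(\alpha_t)$, and $\eta_\omega(0)=0$.

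The eigenvector equation says that $\sum_{s,a}W_\omega(z)=1$ for every $z$ and $s'$. Write $\bar U_t=\sum_s\nu(s)U_t(\cdot,s)$ and $\tilde U_t=U_t-\bar U_t$. The recursion can then be rearranged as

$$\begin{aligned}U_t(z,s')={}&\sum_{s,a}W_\omega(0)U_{t-1}(z_\omega,s)\\&+\sum_{s,a}\big(W_\omega(z)-W_\omega(0)\big)\big(U_{t-1}(z_\omega,s)-\bar U_{t-1}(z)\big)\\&+\sum_{s,a}W_\omega(z)\eta_\omega(z)U_{t-1}(z_\omega,s)+O(\alpha_t).\end{aligned} \tag{15}$$

*Step 2: Low degrees contract.* The weights $W_\omega(0)=\mu_\omega/\nu(s')$ define the time reversal of the state chain. This kernel preserves $\nu$-means. By Assumption 1, it strictly contracts functions of $\nu$-mean zero in some norm, and we use that norm in the variable $s$. Define

$$\bar b_{t,n}=\alpha_t^{-\beta n}[\bar U_{t,n}],\qquad\tilde b_{t,n}=\alpha_t^{-\beta n}[\tilde U_{t,n}].$$

We claim that there are $t_1$ and $\varrho<1$ such that, for $t>t_1$ and $n\alpha_t\le c_1$,

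$$\begin{aligned}\bar b_{t,n}&\le(1-cn\alpha_t)\bar b_{t-1,n}+Cn\alpha_t\tilde b_{t-1,n}+f_{t,n},\\ \tilde b_{t,n}&\le\varrho\,\tilde b_{t-1,n}+Cn\alpha_t\bar b_{t-1,n}+f_{t,n},\end{aligned} \tag{16}$$

where

$$f_{t,n}=C\sum_{j<n}\delta^{j-n}\big((j+1)\alpha_t\bar b_{t-1,j}+\tilde b_{t-1,j}\big)+C\alpha_t\delta^{-n}.$$

Here $c_1$ is any sufficiently small constant, and the other constants do not depend on it.

To see this, note first that $(\alpha_{t-1}/\alpha_t)^\beta=1+(\beta\kappa+o(1))\alpha_t$. The functions $W_\omega-W_\omega(0)$ and $W_\omega\eta_\omega$ have no constant term. Their degree-$l$ parts have norms at most $C(\alpha_t^\beta/\delta)^l$ and $C\alpha_t(\alpha_t^\beta/\delta)^l$, respectively. Together with (6), this bounds the contribution of the last two lines of (15) by $f_{t,n}$.

In the first line of (15), replacing $z_\omega$ by $z$ costs at most $Cn\alpha_t(\bar b_{t-1,n}+\tilde b_{t-1,n})$ after normalization. Contraction of the reversed kernel then proves the second inequality in (16). For the first inequality, the $\nu$-mean of that line has degree-$n$ part

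$$\sum_\omega\mu_\omega\bar U_{t-1,n}(z_\omega)+\sum_\omega\mu_\omega\big(\tilde U_{t-1,n}(z_\omega,s)-\tilde U_{t-1,n}(z,s)\big).$$

The second sum has norm at most $Cn\alpha_t[\tilde U_{t-1,n}]$. By (6), the first differs from $\bar U_{t-1,n}((I+\alpha_tA^\top)z)$ by at most $Cn^2\alpha_t^2[\bar U_{t-1,n}]$. Its norm is thus at most

$$\big((1-\theta\alpha_t)^n+Cn^2\alpha_t^2\big)[\bar U_{t-1,n}].$$

Since $\theta>\beta\kappa$, the claim follows.

*Step 3: All degrees are geometrically bounded.* Take $t_1$ large enough that $\varrho\alpha_{t-1}/\alpha_t\le\varrho'<1$ for $t>t_1$. We show that, for suitable $B$ and $R$,

$$\bar b_{t,n}\le R^n,\qquad\tilde b_{t,n}\le B(n+1)\alpha_tR^n\qquad(t\ge t_1,\ n\ge0). \tag{17}$$

The constants are chosen in the order $B$, $c_1$, $R$.

For $n=0$, we have $\bar b_{t,0}=\mathbb P(\|\Delta_t\|\le\varepsilon_0)\le1$, and (16) gives $\tilde b_{t,0}=O(\alpha_t)$. Choose $B\ge1$ to cover this case and to satisfy $\varrho'B+C+1\le B$, with $C$ from (16).

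Next, $|U_t|\le Ce^{C/\alpha_t}$ on our ball, so

$$\bar b_{t,n}+\tilde b_{t,n}\le C\delta^{-n}e^{C/\alpha_t}.$$

If $n\alpha_t>c_1$, the right side is at most $C(\delta^{-1}e^{C/c_1})^n$. Hence, given $c_1$, a large $R$ ensures (17) for all such $(t,n)$. It also ensures (17) for $t=t_1$ and every $n\ge1$.

It remains to treat $1\le n\le c_1/\alpha_t$, which we do by induction on $t$. If (17) holds at time $t-1$, then

$$f_{t,n}\le\frac{CB}{\delta R-1}\,n\alpha_tR^n .$$

For large $R$, the second inequality in (16) and the choice of $B$ give the bound on $\tilde b_{t,n}$. The first gives

$$\bar b_{t,n}\le R^n\Big(1-n\alpha_t\Big(c-CBc_1-\frac{CB}{\delta R-1}\Big)\Big).$$

This is at most $R^n$ once $c_1$ is small and then $R$ is large, which proves (17).

Summing (17) shows that $U_t$ is uniformly bounded on $|z|\le\alpha_t^{-\beta}/(2R)$. By Lemma 2, the ratio of the left side of (14) to $e^{\mathcal L_t(z)}$ is then also bounded there. This ratio is analytic and equals one at zero, so the Schwarz lemma gives (14). □

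We use the following form of Cramér's theorem (Döring et al. 2022, Theorem 2.1). Suppose $Y$ has mean zero and variance one, and its $j$-th cumulant is at most $(j-2)!/d^{j-2}$ in absolute value for every $j\ge3$. Let $I_Y$ be the Legendre transform of $w\mapsto\log\mathbb Ee^{wY}$. Then, with universal constants,

$$\mathbb P(Y\ge x)=e^{x^2/2-I_Y(x)}\,\bar\Phi(x)\big(1+O((1+x)/d)\big),\qquad0\le x\le cd. \tag{18}$$

*Proof of Theorem 1.* Taking $z=\mathrm iw/\sqrt{\alpha_T}$ in (14), with $w\in\mathbb R^D$ fixed, and using (7) and Lemma 2 gives the CLT.

Let $d=\alpha_T^{1/2-\beta}$ and $y=g/\sqrt{\alpha_T}$, so that $d\to\infty$ and $0\le y\le cd$. Let $Z$ have the law of $u^\top\Delta_T/\sqrt{\alpha_T}$ given $\|\Delta_T\|\le\varepsilon_0$. Put

$$\psi(w)=\log\mathbb Ee^{wZ},\qquad\psi_0(w)=\mathcal L_T(wu/\sqrt{\alpha_T}).$$

By (7) and (14), both functions are analytic on a disc $|w|\le c'd$, where

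$$\psi(w)=\psi_0(w)+O(|w|/d),\qquad\psi_0(w)=\tfrac12\sigma_T^2w^2+O(|w|^3/d).$$

Cauchy's estimates show that $\mathbb EZ=O(1/d)$ and $\operatorname{Var}Z=\sigma_T^2+O(d^{-2})$. They also bound the $j$-th cumulant by $Cj!\,d^2(c'd)^{-j}$. Therefore (18) applies to the standardization $Y$ of $Z$, with a constant multiple of $d$.

Let $x=(y-\mathbb EZ)/\sqrt{\operatorname{Var}Z}$ and $\hat x=\sqrt{2\mathcal I_T(u,g)}$. Then $I_Y(x)$ and $\hat x^2/2$ are the Legendre transforms of $\psi$ and $\psi_0$ at $y$. For small $c$, both maximizers are interior and of size $O(y+1/d)$. Consequently,

$$I_Y(x)=\hat x^2/2+O((1+y)/d),\qquad\hat x=\frac y{\sigma_T}\big(1+O(y/d)\big)=x+O((1+y^2)/d).$$

The derivative of $\log(e^{x^2/2}\bar\Phi(x))$ is $O(1/(1+x))$ on $[0,\infty)$. If $x\ge0$, (18) thus becomes

$$\mathbb P(Z\ge y)=\bar\Phi(\hat x)\big(1+O((1+y)/d)\big).$$

If $x<0$, then $x,y,\hat x$ are all $O(1/d)$. Applying (18) to $-Y$ gives $\mathbb P(Z\ge y)=\frac12+O(1/d)$, which is the same conclusion.

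Removing the conditioning changes the probability by at most $Ce^{-c_0/\alpha_T}$, with $c_0>0$ from Lemma 2. Since $\bar\Phi(\hat x)\ge C^{-1}e^{-Cg^2/\alpha_T}$, this is $o(\bar\Phi(\hat x)/d)$ when $c$ is small. Finally, $(1+y)/d=\alpha_T^{\beta-1}(g+\sqrt{\alpha_T})$. The version with $>$ follows by taking limits in $g$ from the right. □

## 3 EXPLORATION POLICIES

### 3.1 Adaptive policies

Lemma 2 uses only the lower bound on $\pi_t$, so it can be used to verify the rest of Assumption 4. Under ε-greedy exploration with fixed ε, let $\pi$ be the ε-greedy policy built on $a^*$. Then $\pi_t=\pi$ whenever $\|\Delta_{t-1}\|$ is less than half the smallest gap, and Assumption 4 follows.

More generally, let the rewards be bounded and $\pi_t\ge\pi_{\min}$. Suppose the policy is recomputed at bounded intervals from the Q-table, the empirical transition probabilities, and the empirical reward means and variances. Suppose also that the rule returns $\pi$ whenever these inputs are close enough to their true values. Every pair has at least $ct$ samples at time $t$, except with probability $Ce^{-ct}$. Hoeffding's inequality, a union bound over sample counts, and Lemma 2 then give Assumption 4.

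This covers the parameter-based policy of Shi, Dong, and Peng (2025) with positive stationary or ε-greedy candidates, provided its index is continuous at the true parameters and has a unique minimizer.

### 3.2 The probability of correct selection

Following Shi, Dong, and Peng (2025), define

$$\mathrm{PCS}_T=\frac1S\sum_s\mathbb P\big(Q_T(s,a^*(s))\ge Q_T(s,a)\text{ for all }a\big).$$

Let $i$ range over the suboptimal pairs, of which we assume there is at least one. Put $\tilde\sigma_i^2=u_i^\top\Sigma_Qu_i$, $h_i=g_i^2/\tilde\sigma_i^2$, and $h=\min_ih_i$. Their Gaussian proxy for the decay rate of $1-\mathrm{PCS}_T$, at speed $1/\alpha_T$, is $h/2$.

Theorem 1 does not apply directly, because a wrong selection occurs exactly where the last term of (2) becomes active. The next result overcomes this. Its constants $h_0,C_0$ depend only on the step sizes, $\gamma$, $P$, $\pi$, $a^*$, and the laws of $\xi_t$ given $\omega_t$. By shifting the rewards of suboptimal pairs, one can give the gaps any positive values without changing these data.

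**Theorem 2** Suppose Assumptions 1–3 hold, $\pi_t\equiv\pi$, $\rho<1$, and $\Sigma_\zeta$ is positive definite. There are $h_0,C_0>0$, independent of the gaps, such that if $h\le h_0$, then for all large $T$,

$$\left|\frac{S(1-\mathrm{PCS}_T)}{\Psi_T}-1\right|\le C_0\sqrt h,\qquad\Psi_T=\sum_{i:\,h_i\le4h}\bar\Phi\Big(\sqrt{2\mathcal I_T(u_i,g_i)}\Big). \tag{19}$$

In particular, with minima over the same pairs,

$$1-\mathrm{PCS}_T\asymp\sqrt{\alpha_T}\,e^{-\min_i\mathcal I_T(u_i,g_i)},$$

$$\lim_{T\to\infty}-\alpha_T\log(1-\mathrm{PCS}_T)=\min_iJ(u_i,g_i)=\frac h2+O(h^{3/2}).$$

*Proof.* Take $\beta=1$. Using the same samples, define

$$X_0=0,\qquad X_t=(I+\alpha_tA_{\omega_t})X_{t-1}+\alpha_t\zeta_t.$$

The proofs in Section 2.2 apply to $X$ with $\varepsilon_0=1$. Hence (10) holds for $X$, with constants independent of the gaps. We compare $\Delta$ with $X$ on the window $T-2j_0n_T\le t\le T$, where $n_T=o(T)$ is from Lemma 2 and the integer $j_0$ is fixed in Step 4. Below, $c$ and $C$ may depend on the gaps.

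*Step 1: A contracting gauge.* By (3), $\Sigma_Q$ is positive definite. Let $|x|_Q^2=x^\top\Sigma_Q^{-1}x$ and, for $\delta_0\in(0,1)$,

$$\Gamma(x)=\max\Big\{\frac{|x|_Q}{(1+\delta_0)\sqrt h},\ \max_i\frac{u_i^\top x}{g_i}\Big\}.$$

By (3), $|x|_Q$ strictly decreases in the direction $Ax$ at each $x\ne0$. The vectors $x_i=\Sigma_Qu_i/\tilde\sigma_i$ are distinct unit vectors for $|\cdot|_Q$, and

$$u_i^\top Ax_i=-u_i^\top\Sigma_\zeta u_i/(2\tilde\sigma_i)<0.$$

Let $\mathcal E=\{x:|x|_Q\le(1+\delta_0)\sqrt h\}$. Any point of the cap $\mathcal E\cap\{u_i^\top x\ge g_i\}$ satisfies $|x/\sqrt h-x_i|_Q^2\le3\delta_0$. We can therefore choose $\delta_0$, independently of the gaps, so that the caps are disjoint and $u_i^\top Ax<0$ on the $i$-th cap. The caps with $h_i>4h$ are empty.

On $\{\Gamma=1\}$, every term attaining the maximum now strictly decreases in the direction $Ax$. Compactness and positive homogeneity give

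$$\Gamma((I+\tau A)x)\le(1-c\tau)\Gamma(x),\qquad0\le\tau\le c. \tag{20}$$

Note also that the last term of (2) has norm at most $C\alpha_t(\Gamma(\Delta_{t-1})-1)_+$.

*Step 2: Estimates at a single time.* Let $w_t/\alpha_t$ be the maximizer in (9), so that $w_t\asymp g$. Then

$$\partial_g\mathcal I_t=w_t/\alpha_t,\qquad\partial_t\mathcal I_t=-H(w_tu,\nabla L_t(w_tu))\to0,$$

by (8) with $\kappa=0$. Also, $\alpha_t\mathcal I_t\to J$, and $\bar\Phi(\sqrt{2\mathcal I})$ is asymptotic to a constant times $\mathcal I^{-1/2}e^{-\mathcal I}$. Uniformly on the window, it follows that

$$\Psi_t\le C\Psi_T\exp\big\{o(1)\min(T-t,1/\alpha_T)\big\}. \tag{21}$$

Choose finitely many vectors $u$ with $u^\top\Sigma_Qu=1$ such that every $x\notin\mathcal E$ satisfies $u^\top x\ge(1+\delta_0/2)\sqrt h$ for one of them. By (10) and (11), each of these events for $X_t$ has exponent $(1+\delta_0/2)^2h/2+O(h^{3/2})$. The exponent of $\Psi_t$ is $h/2+O(h^{3/2})$. For small $h_0$, we conclude that $\mathbb P(X_t\notin\mathcal E)\le\Psi_te^{-c/\alpha_T}$.

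Applying (10) to the directions $u_i$ and using the formula for $\partial_g\mathcal I_t$ now gives

$$\mathbb P\big(\Gamma(X_t)>1+y\alpha_T\big)\le C\Psi_te^{-cy},\qquad0\le y\le1/\alpha_T. \tag{22}$$

For large $T$, the caps remain disjoint when their thresholds move by $\alpha_T$, and the empty caps remain empty. Such a move changes each relevant $\mathcal I_T$ by $O(\sqrt h)$. Hence, for either sign,

$$\sum_s\mathbb P\big(u_{s,a}^\top X_T>g_{s,a}\pm\alpha_T\text{ for some }a\ne a^*(s)\big)=\Psi_T\big(1+O(\sqrt h)\big). \tag{23}$$

For large $T$, the implied constant in (23) is independent of the gaps.

*Step 3: Both processes move away from the boundary.* Let $Y$ denote either $\Delta$ or $X$. Put $K_T=\lceil\log^2T\rceil$. For $t\le T-K_T$ in the window, let $n=\min(T-t,\lfloor c_2/\alpha_T\rfloor)$. We claim that, for a small constant $c_2$, on the event $\Gamma(Y_t)\le1+c_2n\alpha_T$,

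$$\mathbb P(\Gamma(Y_T)>1\mid\mathcal F_t)\le CTe^{-cn}. \tag{24}$$

Split $(t,T]$ into blocks with lengths between $n$ and $2n$. The total step size $\tau$ of a block satisfies $n\alpha_T\le\tau\le3c_2$, and its individual step sizes are $(1+o(1))\alpha_T$. By exponential concentration for finite irreducible chains and for subexponential martingale differences, the block satisfies

$$\Big\|\sum_j\alpha_j(A_{\omega_j}-A)\Big\|+\Big\|\sum_j\alpha_j\zeta_j\Big\|\le c_2\tau,\qquad\sum_j\alpha_j\|\zeta_j\|\le C\tau,$$

except with conditional probability $Ce^{-cn}$.

Suppose such a block starts at $x$ with $\Gamma(x)\le1+c_2\tau$. Then $Y$ moves by $O(\tau)$ during the block, so $(\Gamma(Y)-1)_+=O(\tau)$ throughout. By (2), the block ends at $(I+\tau A)x+O(c_2\tau+\tau^2)$, with an implied constant independent of $c_2$. By (20), this endpoint has $\Gamma\le1$ if $c_2$ is small. Induction over the blocks proves (24).

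*Step 4: Coupling.* For a fixed sample, the update (1) is nonexpansive in the maximum norm. Hence

$$\|\Delta_t-X_t\|\le\|\Delta_{t-1}-X_{t-1}\|+C\alpha_t(\Gamma(X_{t-1})-1)_+. \tag{25}$$

Let $T_1$ be the first time in the window with $\|\Delta_t-X_t\|\le\alpha_T^2$, and set $T_1=\infty$ if there is none. Divide the window into $j_0$ intervals of length $2n_T$. Suppose $\Omega_T$ holds and one of these intervals is quiet for $\varepsilon=\varepsilon_0$. By (13), $\|\Delta_t\|\le\varepsilon_0$ on its second half. There $\Delta-X$ follows the homogeneous linear recursion, starts with norm at most $CT$, and contracts by $\bar\gamma$ in each sweep. Thus $T_1\le T$. Applying (12) successively gives

$$\mathbb P(T_1>T)\le e^{-cj_0/\alpha_T}+\mathbb P(\Omega_T^c),$$

with $c$ independent of $j_0$. Fix $j_0$ so large that this is $o(\Psi_T)$.

Let $T_2$ be the first $t\ge T_1$ with $\Gamma(X_t)>1$, and define

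$$\mathcal D=\big\{\Gamma(\Delta_T)\vee\Gamma(X_T)>1,\ \ \|\Delta_T-X_T\|>\alpha_T/2\big\}.$$

By (25), the two processes stay within $\alpha_T^2$ of each other from $T_1$ through $T_2$. For $t\le T-K_T$, distinguish whether $\Gamma(X_t)$ exceeds $1+c_2n\alpha_T/2$. If it does, use (22). If it does not, use (22) with $y=0$ and then (24) for both processes. Together with (21), this gives

$$\mathbb P(\mathcal D,\ T_2=t)\le CT\Psi_te^{-cn}\le CT\Psi_Te^{-cK_T/2}.$$

The sum over these $t$ is $o(\Psi_T)$.

Now suppose $T_1\le T$ and $T_2>T-K_T$. By (21) and (22), outside an event of probability $o(\Psi_T)$ we have $\Gamma(X_t)\le1+K_T\alpha_T$ during the last $K_T$ steps. Then (25) gives $\|\Delta_T-X_T\|\le CK_T^2\alpha_T^2<\alpha_T/2$. Hence $\mathbb P(\mathcal D)=o(\Psi_T)$.

Outside $\mathcal D$, the event of a wrong selection at state $s$ lies between the two events for that state in (23). This proves (19). After decreasing $h_0$ so that $C_0\sqrt{h_0}<1$, the remaining statements follow from (11) and the asymptotics of $\bar\Phi$. □

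## 4 SYNTHETIC EXAMPLES

The following problems have a single state and are treated analytically.

### 4.1 The signal-to-noise ratio is not the exact exponent

Let $\rho<1$, and take two actions with nondegenerate bounded rewards, action 1 being optimal. Let $\psi_a$ be the cumulant generating function of the centered reward of action $a$. At $\gamma=0$,

$$H(p,x)=\log\sum_a\pi(a)e^{\psi_a(p_a)-p_ax_a},\qquad L(p)=\sum_a\int_0^{p_a}\frac{\psi_a(w)}w\,dw,$$

as substitution in (8) shows. For $u=\mathbf e_2-\mathbf e_1$, we get

$$L_{\infty,3}(u)=\frac{\psi_2'''(0)-\psi_1'''(0)}{18}.$$

This coefficient is continuous in $\gamma$. If the third central moments differ, it is therefore nonzero for small $\gamma>0$. By (11) and Theorem 2, the true exponent then differs from $h/2$ for every sufficiently small gap. The Gaussian proxy is off by a factor exponential in $1/\alpha_T$, and either direction is possible.

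### 4.2 The restriction on $\beta$

Take one action with a nondegenerate bounded reward, $\rho=1$, and $b=k(1-\gamma)\in(1/2,1)$. Theorem 1 allows every $\beta\in(1/2,b)$. Lowering $Q_0$ by one lowers $Q_T$ by

$$g_T=\prod_{t\le T}(1-(1-\gamma)\alpha_t)\asymp T^{-b},$$

and leaves $\mathcal I_T$ unchanged. If (10) held with some $\beta>b$ for both initial values, we would have

$$\bar\Phi\Big(\sqrt{2\mathcal I_T(1,g_T)}\Big)=\tfrac12+O(T^{1/2-\beta}).$$

This is impossible, since $\sqrt{2\mathcal I_T(1,g_T)}\asymp T^{1/2-b}$. The condition $\beta\kappa<\theta_*$ is therefore sharp, apart from its endpoint.

### 4.3 The assumptions on rewards

With one action, $\alpha_T|\xi_T|\le|\Delta_T|+|\Delta_{T-1}|$. A bound $\mathbb P(|\Delta_T|\ge g)\le Ce^{-c/\alpha_T}$ for one fixed $g$ thus forces the reward to have an exponential moment.

For $\rho=1$, even Gaussian rewards are not enough. It is known that multiplicative noise can produce heavier tails in stochastic approximation (Chen et al. 2025). Here the cause is one large early reward at an action that is then neglected.

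Let action 1 pay $1$ and action 2 pay a standard normal reward, with uniform exploration and $Q_0=0$. We claim that, for every $k>0$,

$$1-\mathrm{PCS}_T\ge\exp\big(-CT^{k/(k+1)}\big). \tag{26}$$

Put $m=\lceil T^{k/(k+1)}\rceil$, $M=C_1\sqrt m$, and $Z_t=Q_t(2)-Q_t(1)$. With probability at least $e^{-Cm}$, we have $a_1=2$, $Q_1(2)\in[M,M+1]$, and $a_2=\dots=a_m=1$. On this event $Q_m(1)\le1+\gamma Q_m(2)$, so $1+Z_m\ge(1-\gamma)M$.

Under uniform exploration,

$$\mathbb E[1+Z_t\mid\mathcal F_{t-1}]=(1-\alpha_t/2)(1+Z_{t-1}).$$

Since $\prod_{m<t\le T}(1-\alpha_t/2)\ge c(m/T)^{k/2}\ge cm^{-1/2}$, a large $C_1$ gives $\mathbb E[Z_T\mid\mathcal F_m]\ge1$ on the same event. The pathwise bound at the start of the proof of Lemma 2 gives $\mathbb E[Z_T^2\mid\mathcal F_m]\le CT$ there. By Cauchy–Schwarz, $\mathbb P(Z_T>0\mid\mathcal F_m)\ge1/(CT)$, which proves (26).

Thus boundedness cannot be removed from Assumption 3. In this example, the Gaussian proxy predicts exponential decay for large $k$, while the true decay is subexponential for every $k$.

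## 5 CONCLUSION

We strengthened the CLT for asynchronous Q-learning to a tail formula with a relative error bound, valid in the main case from the central region up to deviations of fixed size. For a small minimal gap, the formula yields the exact order of $1-\mathrm{PCS}$. It also shows that the signal-to-noise index of Shi, Dong, and Peng (2025) is the leading term of the true exponent.

The results are local. Theorem 1 covers deviations below a problem-dependent constant and leaves a factor $1+O(g)$ at fixed $g$. Theorem 2 requires a stationary policy, $\rho<1$, nondegenerate noise, and a small minimal gap. We leave open the limiting constant at fixed $g$, the prefactor for large gaps, and policies that vary continuously with the Q-table, such as Boltzmann exploration.
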